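# The Worth of a Guess: How Much Can an Unreliable Expert Gain by Reordering Independence Tests?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess2Graph lets an expert choose the order in which a constraint-based algorithm tests edges. Existing guarantees give the direction of the effect but not its size. We determine its exact range. For every graph, test and sample size, the probability of recovering the skeleton is an expected product of values of the expert's ROC curve. Given the unguided recovery probability, the guided one at accuracy $p$ lies between the diagonal and the polygon through the points $((1-p)^k,p^k)$, and faithful linear Gaussian models are dense in this region. In particular, a 51% expert adds at most two percentage points, and no fixed accuracy below one moves a high-dimensional recovery threshold. The formula also gives PC-Guess the end-to-end monotonicity guarantee it lacked. For Hamming error, in contrast, a perfect expert can make PC worse by an unbounded factor. Finally, we give a wrapper for any randomized discovery algorithm that has the same safety guarantees and can turn a 51% expert into near-certain recovery.

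## 1 Introduction

In finite samples, the skeleton returned by the PC algorithm (Spirtes et al., 2000) depends on the order in which pairs of variables are visited (Colombo and Maathuis, 2014). The *Guess2Graph* (G2G) framework of Hiremath et al. (2025) puts this dependence to use. An expert, such as a language model, guesses the graph, and the pairs it considers non-adjacent are visited first. Every deletion still requires a test, so consistency survives any guess.

Hiremath et al. study the probability of exact skeleton recovery when the expert is right on each pair independently with probability $p$. They show that it is monotone in $p$ for a single-pass algorithm, gPC-Guess. For PC-Guess they show this one iteration at a time and leave the final output unresolved.

Monotonicity says little about magnitude. A monotone event in many independent bits, such as a majority vote, can jump from nearly impossible to nearly certain within a tiny range of $p$. The expert supplies $\binom d2$ bits on $d$ variables, so a slight edge over chance might decide the outcome, and a slight deficit might be ruinous. This raises our first question: *By how much, exactly, can reordering help or hurt?* The answer is a limit that does not depend on the dimension, which raises a second: *Must every safe use of an expert obey this limit?*

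**Contributions.**

- **A product formula** (Sec. 4.1). We separate the expert from the data in the recovery probability, with no assumption on the tests. This gives end-to-end monotonicity for PC-Guess and identifies when one expert is always better than another.
- **The exact frontier** (Sec. 4.2). Our main result determines the closure of the set of all pairs of unguided and guided recovery probabilities. It is the same for PC-Guess and gPC-Guess.
- **A reversal for error-tolerant metrics** (Sec. 4.3). Under Hamming error, both algorithms can be worse with a perfect expert than with none.
- **Match-Guess** (Sec. 5). Using the expert to select among unguided runs, through a matching with random decoys, is provably safe and crosses the frontier.

## 2 Related Work

**Order dependence.** Colombo and Maathuis (2014) document the order dependence of PC and remove it. Hiremath et al. (2025) exploit it, and theirs is the closest work. Our starting point is their observation that retaining a true edge changes no adjacency set. To our knowledge, no bound on the size of the effect was known. Our extremal instances use near-violations of faithfulness, whose prevalence was studied by Uhler et al. (2013).

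**Expert-aided discovery.** Tench and Demeester (2026) query an expert to settle disagreements within an ensemble and validate the method empirically. Shan and Zhou (2026) learn how much to trust an imperfect prior. Mohsin et al. (2026) include an empirical evaluation of G2G. Choo et al. (2023) use advice to reduce the number of interventions.

**Black-box reductions.** Match-Guess adapts the replica–surrogate matching of Hartline, Kleinberg and Malekian (2015). They use it to make an algorithm incentive compatible while preserving its input distribution. We use it to make a discovery algorithm monotone in advice while preserving its output distribution under worthless advice.

## 3 Problem Setup

Let $\mathcal S^*\neq\emptyset$ be the skeleton of the true DAG on $d$ variables. Pairs in $\mathcal S^*$ are *true edges*, and the others are *false pairs*. The *test table* records, for each pair $\{x,y\}$ and each set $W$ of other variables, whether $x\perp y\mid W$ is accepted.

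An *instance* consists of $\mathcal S^*$ and an arbitrary joint law for the table. A *Gaussian instance* has $n$ independent samples from a linear Gaussian model faithful to its DAG, and applies Fisher's $z$-test at one common level.

### 3.1 Algorithms and Design Criteria

A pair $\{x,y\}$ is *removable from a graph $\mathcal C$ at sizes $J$* if some accepted $W$ with $|W|\in J$ lies in $\mathrm{adj}(\mathcal C,x)$ or in $\mathrm{adj}(\mathcal C,y)$. Adding edges to $\mathcal C$ preserves removability.

A *sweep algorithm* starts from the complete graph and draws one ordering of the pairs. In sweep $\ell$ it visits the pairs in that order and deletes each one that is currently removable at sizes $J_\ell$. PC has sweeps $\{0\},\{1\},\dots,\{d-2\}$. The single-pass algorithm gPC, as described in Sec. 5.2 of Hiremath et al., has one sweep with all sizes. The unguided versions use a uniform ordering, and PC-Guess and gPC-Guess use the expert's.

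Let $\Phi$ be the probability of returning $\mathcal S^*$, and $\Phi_0$ its unguided value. The G2G criteria are:

- **C1:** the algorithm is consistent for every expert.
- **C2:** performance is monotone in expert accuracy.
- **C3:** above some accuracy threshold, performance is no worse than without the expert.

### 3.2 Experts as ROC Curves

Experts are independent of the data. For $f,t\in(0,1)$, an *$(f,t)$-expert* independently names each true edge with probability $t$ and each false pair with probability $f$. Unnamed pairs are visited first, in uniform order within each group. *Accuracy $p$* means $(f,t)=(1-p,p)$, and we then write $\Phi(p)$. A *perfect* expert names exactly $\mathcal S^*$.

Give each named pair a uniform *rank* in $(0,f)$ and each unnamed pair a uniform rank in $(f,1)$. Visiting pairs by decreasing rank reproduces the ordering. The rank of a false pair is then uniform on $(0,1)$, whatever $f$ and $t$ are. The rank of a true edge has a piecewise linear distribution function $R_{f,t}$, with vertices $(0,0)$, $(f,t)$, $(1,1)$.

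More generally, an *expert with ROC curve $R$* assigns independent ranks. They are uniform for false pairs and have continuous distribution function $R$ for true edges, with $R(0)=0$ and $R(1)=1$. This covers experts who report confidence scores. We write $\Phi(R)$, so that $\Phi_0=\Phi(\mathrm{id})$.

## 4 The Value of Reordering

### 4.1 A Product Formula

**Theorem 4.1 (Product formula).** *For every instance and sweep algorithm there are random variables $U_e\in[0,1]$, $e\in\mathcal S^*$, whose joint law does not depend on the expert, such that for every ROC curve $R$,*

$$\Phi(R)=\mathbb E\prod_{e\in\mathcal S^*}R(U_e).$$

**Proof sketch.** Consider a run that is forbidden to delete true edges. It depends only on the table and the ranks of false pairs, so its law does not involve the expert. Each true edge is safe in all sweeps of this run when its rank is below a cutoff $U_e$. See App. A.1.

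**Corollary 4.2 (Comparing experts).** *For both PC-Guess and gPC-Guess:*

*(a) $\Phi(p)$ is nondecreasing and $\Phi(1/2)=\Phi_0$. Thus C2 and C3 hold for the final output.*

*(b) For $\gamma\in(0,1]$, the inequality $\Phi(R)\le\Phi(R')^\gamma$ holds on every instance if and only if $R\le (R')^\gamma$ pointwise.*

Part (a) closes the gap in Remark 5.4 of Hiremath et al.: PC needs no redesign to meet the three criteria. With $\gamma=1$, part (b) says that one expert is always at least as good as another exactly when its ROC curve dominates.

### 4.2 The Exact Frontier

Let $F_{f,t}:[0,1]\to[0,1]$ interpolate linearly between the points

$$(1,1),\ (f,t),\ (f^2,t^2),\ (f^3,t^3),\ \dots$$

with $F_{f,t}(0)=0$.

**Theorem 4.3 (Exact frontier).** *Fix an $(f,t)$-expert.*

*(a) For every instance and sweep algorithm, $\Phi$ lies between $\Phi_0$ and $F_{f,t}(\Phi_0)$.*

*(b) For both PC-Guess and gPC-Guess, every $(z,z')\in[0,1]^2$ with $z'$ between $z$ and $F_{f,t}(z)$ is a limit of pairs $(\Phi_0,\Phi)$ of Gaussian instances.*

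**Proof sketch.** For $t\ge f$ the polygon is concave and self-similar, which gives $\prod R_{f,t}(u_i)\le F_{f,t}(\prod u_i)$. Jensen's inequality then gives (a). For (b), we build a Gaussian model in which a true edge is lost exactly when a prescribed fraction of its false neighbors remains. See Apps. A.2 and A.3.

**Corollary 4.4 (Dimension-free bounds).** *For $0<p<1$, on every instance:*

*(a) $|\Phi(p)-\Phi_0|\le|2p-1|$.*

*(b) $\Phi(p)$ lies between $\Phi_0$ and $\Phi_0^{\gamma}$, where $\gamma=\log p/\log(1-p)$.*

*(c) $1-\Phi(p)$ lies between $1-\Phi_0$ and $\frac{1-p}{p}(1-\Phi_0)$.*

*None of the three constants can be improved.*

Now fix $p$ and let the graph, distribution, test and sample size vary arbitrarily along a sequence. By (b) and (c),

$$\Phi(p)\to1\iff\Phi_0\to1,\qquad \Phi(p)\to0\iff\Phi_0\to0.$$

The guided and unguided algorithms therefore have the same recovery thresholds and the same error exponents. For $p<1/2$, the bounds are finite-sample guarantees against an expert who is worse than random.

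For gPC-Guess, the bounds extend to experts whose errors are dependent and uneven.

**Proposition 4.5 (Dependent experts).** *Suppose the data are Markov to the true DAG and each test has level $\alpha$. Let the expert answer the pairs in a fixed sequence, each correctly with probability in $[p_-,p_+]$ given the earlier answers. Then gPC-Guess satisfies*

$$\Phi(p_-)-\alpha\tbinom d2\ \le\ \Phi\ \le\ \Phi(p_+)+\alpha\tbinom d2.$$

### 4.3 Error-Tolerant Metrics

The *Hamming error* of an output $\mathcal S$ is $|\mathcal S\triangle\mathcal S^*|$, and its F1 score is $2|\mathcal S\cap\mathcal S^*|/(|\mathcal S|+|\mathcal S^*|)$. Hiremath et al. observe monotone F1 in experiments and explain why such metrics resist analysis (their App. C.5). No general guarantee is possible.

**Theorem 4.6 (Good experts can hurt).** *For every $\varepsilon>0$, each of the following occurs on some Gaussian instance.*

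*(a) For any given $D\ge2$, on $2D+4$ variables, a perfect expert raises the expected Hamming error of PC from below $3/2$ to above $D-\varepsilon$.*

*(b) For any given $p\in(1/2,1)$, an expert of accuracy $p$ multiplies the expected Hamming error of PC by at least $\frac p{1-p}-\varepsilon$.*

*(c) A perfect expert lowers the expected F1 score of PC from above $1-\varepsilon$ to below $2/3+\varepsilon$.*

*(d) A perfect expert multiplies the expected Hamming error of gPC by at least $3/2-\varepsilon$.*

**Proof sketch.** One early mistake, the deletion of a true edge, hides a misleading conditioning set from many other true edges. A good expert prevents that mistake. See App. A.6.

Expected error is a polynomial in $p$, so (a) and (d) persist near $p=1$. Under Hamming error, C2 and C3 therefore fail for both algorithms.

## 5 Crossing the Frontier

### 5.1 Match-Guess

An expert could instead choose among several unguided runs. Returning the run closest to the guess does not guarantee C3 at $p=1/2$, because a random guess need not be equally likely to be closest to each run. Decoys remove this bias.

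**Algorithm 1 (Match-Guess).** *Inputs:* data, a randomized base algorithm, a guessed skeleton $g_1$, and an integer $N$.

1. Run the base algorithm $N$ times on the data with independent randomness, obtaining skeletons $\mathcal S_1,\dots,\mathcal S_N$.
2. Draw independent uniformly random graphs $g_2,\dots,g_N$ and independent tie-breakers $\xi_{ij}\sim\mathrm{Unif}(0,1/N)$.
3. Find the permutation $\sigma$ minimizing $\sum_i\big(|g_i\triangle\mathcal S_{\sigma(i)}|+\xi_{i,\sigma(i)}\big)$.
4. Return run $\sigma(1)$.

The cost is $N$ runs and one $N\times N$ assignment problem. The algorithm does not need to know $p$.

### 5.2 Theoretical Guarantees

**Theorem 5.1 (Performance of Match-Guess).** *For every base algorithm:*

*(a) For every expert, the failure probability is at most $N$ times that of the base algorithm.*

*(b) At $p=1/2$, the output has exactly the law of the base algorithm's output.*

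*(c) The recovery probability is nondecreasing in $p$.*

*(d) Condition on the runs, and put $H_j=|\mathcal S_j\triangle\mathcal S^*|$ and $H_*=\min_jH_j$. If $p>1/2$ and $H_j>H_*$, then*

$$\mathbb P(\sigma(1)=j)\le N\exp\left(-\left(p-\tfrac12\right)^2\frac{(H_j-H_*)^2}{H_j+H_*}\right).$$

*Hence, with probability at least $1-\eta$, the Hamming error is at most $H_*+\sqrt{2\Lambda H_*}+\Lambda$, where $\Lambda=(p-\frac12)^{-2}\log(N^2/\eta)$.*

Parts (a)–(c) give C1–C3 for exact recovery with any consistent base algorithm. This includes score-based and additive-noise methods, for which Hiremath et al. conjecture such guarantees by way of reordering. Part (d) says that the output is nearly as good as the best run. The proof is in App. A.7.

**Theorem 5.2 (A weak expert can suffice).** *Fix $p\in(1/2,1)$ and $\varepsilon>0$. There is an $N$ such that, for all large $D$, two Gaussian instances A and B on the same variables have the following properties.*

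*(a) On A, PC-Guess recovers the skeleton with probability below $\varepsilon$. Match-Guess over PC does so with probability above $1-\varepsilon$.*

*(b) On B, Match-Guess over PC makes at most one error with probability above $1-\varepsilon$.*

*(c) Every algorithm that sees only the data makes at least $D/2$ errors, with probability at least $1/2-\varepsilon$, on A or on B.*

So C1–C3 do not force the frontier, and by (c) the gain comes from the expert's information. The proof is in App. A.8.

## 6 Numerical Illustration

The table evaluates $F_{1-p,p}(\Phi_0)$. This is the worst possible guided recovery probability for $p<1/2$ and the best possible for $p>1/2$.

| $\Phi_0$ | $p=0.3$ | $p=0.51$ | $p=0.7$ | $p=0.9$ |
|---|---|---|---|---|
| 0.01 | $1.9\times10^{-7}$ | 0.013 | 0.250 | 0.810 |
| 0.10 | 0.00047 | 0.114 | 0.500 | 0.900 |
| 0.50 | 0.100 | 0.520 | 0.786 | 0.944 |
| 0.90 | 0.767 | 0.904 | 0.957 | 0.989 |

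The ceiling is far more sensitive to missed edges than to spurious ones. An expert with $(f,t)=(0.9,0.999)$ is wrong on 90% of false pairs, yet its polygon passes through $(0.9^{44},0.999^{44})\approx(0.0097,0.957)$. From that starting point, a 90% accurate expert cannot exceed $0.81$. This supports the recall-oriented prompt used by Hiremath et al.

**Discussion.** We determined the exact range of the effect of G2G reordering on skeleton recovery and showed that selection can exceed it. The extremal instances have large degrees, nearly unfaithful parameters and small test levels, so they delimit what can be guaranteed and need not be typical. We ran no experiments. The frontier for bounded-degree graphs, and for PC-Guess with dependent experts, remains open.

## Appendix A: Lemmas and Proofs

### A.1 Proof of Theorem 4.1

Condition on the table and the ranks of the false pairs. Their joint law is the same for every expert. They determine the *protected run*, which follows the algorithm but skips every true edge.

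Let $\mathcal C_\ell(u)$ be the graph of this run in sweep $\ell$ after exactly the false pairs of rank greater than $u$ have been visited. This graph increases with $u$. Hence

$$B_e=\{u\in[0,1]: e\text{ is removable from }\mathcal C_\ell(u)\text{ at sizes }J_\ell\text{ for some }\ell\}$$

is closed upward for each true edge $e$. If the protected run ends at $\mathcal S^*$, put $U_e=\inf B_e$, with $\inf\emptyset=1$. Otherwise put $U_e=0$ for all $e$.

The real run agrees with the protected run until it first deletes a true edge. Until then, a true edge $e$ of rank $u_e$ is tested in sweep $\ell$ against $\mathcal C_\ell(u_e)$. So the real run returns $\mathcal S^*$ exactly when the protected run does and $u_e\notin B_e$ for all $e$.

The ranks $u_e$ are independent of each other and of the conditioning. Since $R$ is continuous and $R(0)=0$, the conditional recovery probability is $\prod_eR(U_e)$. ∎

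### A.2 Gaussian Realization

Our tests accept when $\sqrt{n-|W|-3}\,|\operatorname{artanh}\hat\rho|\le\log n$, where $\hat\rho$ is the sample partial correlation. We use two standard facts.

**(G1)** Fix the dimension, and let the covariance $\Sigma_n$ converge to a positive definite limit. Then $\sqrt n(\hat\Sigma_n-\Sigma_n)$ is asymptotically normal. Partial correlations are smooth in the covariance, so $\hat\rho-\rho=O_P(n^{-1/2})$. With probability tending to one, all tests with $\rho=0$ accept and all tests with $|\rho|=\Omega(n^{-1/4})$ reject.

**(G2)** For a fixed DAG, the unfaithful weights and noise variances form a Lebesgue null set (Spirtes et al., 2000, Thm. 3.2). For fixed $n$, the law of the sample is continuous in these parameters in total variation. So any nondegenerate linear Gaussian model on a DAG can be made faithful with an arbitrarily small change in that law.

**Lemma A.1.** *Given $\tau_1,\dots,\tau_M,\lambda_1,\dots,\lambda_M\in[0,1]$, finitely many ROC curves and $\varepsilon>0$, some Gaussian instance satisfies*

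$$\Big|\Phi(R)-\prod_{q=1}^M\big(1-\lambda_q+\lambda_qR(\tau_q)\big)\Big|<\varepsilon$$

*for each of these curves and for both algorithms.*

*Proof.* By continuity, assume all $\tau_q,\lambda_q\in(0,1)$. We use $M$ independent components and drop the index $q$.

**Step 1: The model.** Fix $1\le k\le K$. Let $c_1,\dots,c_k$ be independent standard normal variables with sum $s$, and put

$$z_j=s+\epsilon_j\ \ (j\le K),\qquad x=as+\epsilon_x,\qquad y=bx+as+\epsilon_y.$$

The noises are independent centered Gaussians, with $\operatorname{Var}\epsilon_j=1/\sqrt2$ and $\operatorname{Var}\epsilon_x=\operatorname{Var}\epsilon_y=1$. The DAG has the edge $x\to y$ and an edge from each $c_i$ to each of $x,y,z_1,\dots,z_K$. Choose $h$ with $\mathbb P(\mathcal N(0,1)\le-h)=\lambda$, and set

$$v_*=\frac1{1/k+k\sqrt2},\qquad a=n^{-1/8},\qquad b=-\frac{a^2v_*}{1+a^2v_*}+\frac{\log n+h}{\sqrt n}.$$

The covariance has a positive definite limit $\Sigma_\infty$. In that limit $x$ and $y$ are standard normal and independent of each other and of everything else. Conditioning on other components changes no population quantity below.

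**Step 2: Pairs other than $\{x,y\}$.** Let $r\in\{x,y,z_1,\dots,z_K\}$ lie outside $W$. Then $\mathbb E[r\mid c_1,\dots,c_k,W]$ equals $\beta s$ plus a function of $W$, where:

- for $r=z_j$, $\beta=1$;
- for $r=x$, $\beta=a(1-b)/(1+b^2)$ if $y\in W$, and $\beta=a$ otherwise;
- for $r=y$, $\beta=a$ if $x\in W$, and $\beta=a(1+b)$ otherwise.

Suppose $W$ contains $i<k$ of the $c$'s. The omitted $c$'s are exchangeable given $W$. So for $c_l,z_j\notin W$ and $z_j\ne r$,

$$\operatorname{Cov}(r,c_l\mid W)=\frac{\beta\operatorname{Var}(s\mid W)}{k-i},\qquad \operatorname{Cov}(r,z_j\mid W)=\beta\operatorname{Var}(s\mid W).\tag{1}$$

Both are $\Omega(n^{-1/8})$. If $W$ contains all the $c$'s, then $r\perp z_j\mid W$. By (G1), with probability tending to one:

- no true edge other than the edges $\{x,y\}$ has an accepted set;
- a pair $\{r,z_j\}$ is accepted exactly when $W$ contains all the $c$'s of its component;
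- every other false pair, being marginally independent, is accepted with $W=\emptyset$.

**Step 3: The pair $\{x,y\}$.** Let $W$ contain $i$ of the $c$'s and $j$ of the $z$'s. Then $v=\operatorname{Var}(s\mid W)$ is $0$ if $i=k$, and $(1/(k-i)+j\sqrt2)^{-1}$ otherwise. Since $\sqrt2$ is irrational, $v=v_*$ exactly when $(i,j)=(0,k)$. Call such a set *critical*. We have

$$\operatorname{Cov}(x,y\mid W)=b(1+a^2v)+a^2v=\frac{a^2(v-v_*)}{1+a^2v_*}+(1+a^2v)\frac{\log n+h}{\sqrt n}.$$

For noncritical $W$ this has order $n^{-1/4}$, so the test rejects with probability tending to one.

For critical $W$, both conditional variances are $1+O(n^{-1/4})$, so $\sqrt n\rho=\log n+h+o(1)$. The numerator of $\rho$ is $\Sigma_{xy}-\Sigma_{xW}\Sigma_{WW}^{-1}\Sigma_{Wy}$. At $\Sigma_\infty$, the blocks $\Sigma_{xy},\Sigma_{xW},\Sigma_{Wy}$ vanish and the denominator is $1$. The differential of $\rho$ there is therefore $d\Sigma_{xy}$, for every $W$. By the delta method, the signed test statistic of every critical set is

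$$\log n+h+Z_n+o_P(1),\qquad Z_n=\sqrt n(\hat\Sigma_{xy}-\Sigma_{xy})\Rightarrow\mathcal N(0,1).$$

Thus, with probability tending to one, the critical sets are all accepted or all rejected. In the first case, call the component *armed*. In the limit it is armed with probability $\lambda$, independently of the other components.

**Step 4: The cutoffs.** On these tables the protected run ends at $\mathcal S^*$. It deletes $\{x,z_j\}$ and $\{y,z_j\}$ when they are visited in the size-$k$ sweep of PC, or in the only sweep of gPC. Earlier sweeps of PC test no critical set, and in later sweeps no $z_j$ is adjacent to $x$ or $y$.

So an armed edge $\{x,y\}$ is removable exactly when, in that sweep, at least $k$ pairs $\{x,z_j\}$ or at least $k$ pairs $\{y,z_j\}$ are still unvisited. Its cutoff $U$ is the smaller of two variables, each the $k$-th smallest of $K$ uniform ranks. These cutoffs are independent across components, and all other cutoffs equal $1$. By Theorem 4.1, as $n\to\infty$,

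$$\Phi(R)\to\prod_q\big(1-\lambda_q+\lambda_q\,\mathbb ER(U_q)\big).$$

As $K\to\infty$ with $k/K\to\tau$, we have $U\to\tau$ in probability. Choose $k$ and $K$, then $n$, and finally apply (G2). ∎

### A.3 Proof of Theorem 4.3

Write $R=R_{f,t}$ and $F=F_{f,t}$.

**Part (a).** Suppose $t\ge f$. The slope of $F$ on $[f^{k+1},f^k]$ is $(t/f)^k(1-t)/(1-f)$, so $F$ is concave. By construction, $F(fz)=tF(z)$.

Fix $z\in[0,1]$. The concave function $u\mapsto F(uz)$ agrees with $u\mapsto R(u)F(z)$ at $u=0,f,1$, and the latter is linear between these points. Hence

$$R(u)F(z)\le F(uz)\qquad\text{for all }u,z\in[0,1].$$

Induction from $F(1)=1$ gives $\prod_eR(U_e)\le F(\prod_eU_e)$. Since $R\ge\mathrm{id}$, Theorem 4.1 and Jensen's inequality give

$$\Phi_0\le\Phi\le\mathbb EF\Big(\prod_eU_e\Big)\le F(\Phi_0).$$

If $t<f$, then $F$ is convex and $R\le\mathrm{id}$, and every inequality reverses.

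**Part (b).** Apply Lemma A.1 to the curves $\mathrm{id}$ and $R$. Use $k\ge0$ components with parameters $(\tau,\lambda)=(f,1)$, one with $(f,\lambda)$, and one with $(0,1-\kappa)$. The limiting pair is

$$\kappa\left[(1-\lambda)(f^k,t^k)+\lambda(f^{k+1},t^{k+1})\right].$$

This yields every point $\kappa\,(\zeta,F(\zeta))$ with $\kappa\in[0,1]$ and $\zeta\in(0,1]$, including the origin. Now let $z>0$, with $z'$ between $z$ and $F(z)$. On $[z,1]$, the continuous function $F(\zeta)/\zeta$ runs from $F(z)/z$ to $1$, so it equals $z'/z$ at some $\zeta$. Take $\kappa=z/\zeta$. ∎

### A.4 Proofs of Corollaries 4.2 and 4.4

**Corollary 4.2.** Put $\theta=p/(1-p)$. The value $R_{1-p,p}(u)$ is the minimum of $\theta u$ and $1-(1-u)/\theta$ when $\theta\ge1$, and their maximum when $\theta\le1$. Both expressions are nondecreasing in $\theta$ and equal $u$ at $\theta=1$. Theorem 4.1 gives (a).

For (b), if $R\le(R')^\gamma$, then $\Phi(R)\le\mathbb E[(\prod_eR'(U_e))^\gamma]\le\Phi(R')^\gamma$ by Jensen's inequality. Conversely, Lemma A.1 with $M=1$ and $\lambda=1$ makes $(\Phi(R),\Phi(R'))$ arbitrarily close to $(R(\tau),R'(\tau))$ for any $\tau$. ∎

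**Corollary 4.4.** Put $q=1-p$ and $F=F_{q,p}$. The function $|F(z)-z|$ is maximized at a vertex. For $k\geq1$,

$$|p^k-q^k|=|p-q|\sum_{i=0}^{k-1}p^iq^{k-1-i}\le|p-q|(p+q)^{k-1}=|2p-1|.$$

This proves (a). The vertices lie on the curve $z^\gamma$. For $p\ge1/2$ this curve is concave, so $F(z)\le z^\gamma$. Also $F$ lies below the line through $(q,p)$ and $(1,1)$, which has slope $q/p$. For $p<1/2$ both comparisons reverse. This proves (b) and (c). All three bounds are equalities at $(q,p)$, which is a limit of Gaussian instances by Theorem 4.3(b). ∎

### A.5 Proof of Proposition 4.5

Each false pair is independent given the parents of its later endpoint in a topological order. With probability at least $1-\alpha\binom d2$, all these independences are accepted. Fix such a table.

The protected run of gPC then deletes each false pair when it is visited. Recovery therefore occurs exactly when no true edge $e$ is removable from the graph consisting of $\mathcal S^*$ and the false pairs visited after $e$.

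Order each group by one common uniform shuffle, and fix it. Correcting one answer moves a true edge later or a false pair earlier, and preserves the relative order of all other pairs. This can only shrink the graphs above, so it preserves recovery.

Finally, draw independent uniform variables $\omega_i$. Make answer $i$ correct when $\omega_i$ is at most its conditional accuracy. The set of correct answers contains $\{i:\omega_i\le p_-\}$ and is contained in $\{i:\omega_i\le p_+\}$. Averaging, and allowing for the excluded tables, proves both bounds. ∎

### A.6 Proof of Theorem 4.6

**Step 1: The model.** Let $c,w_1,\dots,w_D$ and all noises be independent standard normal. Put $b=-\frac13-\delta_1\delta_2$ and

$$z_j=c+\epsilon_j\ \ (j\le K),\qquad x=c+\epsilon_x,$$

$$m=\delta_1x+\sum_iw_i+\epsilon_m,\qquad y=bx+\delta_2m+c+\epsilon_y.$$

Let $\mathcal G_A$ be the DAG of these equations. Let $\mathcal G_B$ have in addition the $D$ edges $w_i\to y$, with weight zero. Their skeletons $\mathcal S_A$ and $\mathcal S_B$ have $K+D+5$ and $K+2D+5$ edges.

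**Step 2: The independences.** We claim that for generic $(\delta_1,\delta_2)$:

1. Each edge of $\mathcal S_A$ other than $\{x,y\}$ is dependent given every set.
2. We have $x\perp y\mid z_j$ for each $j$, while $x$ and $y$ are dependent given any set containing no $z_j$.
3. We have $w_i\perp y\mid W$ exactly when $\{x,m\}\subseteq W$.

Conditional covariances are rational functions of $(\delta_1,\delta_2)$. For each claimed dependence, it suffices to show that the function is not identically zero.

For claim 1, first take $\delta_1=\delta_2=0$. Then $(m,w_1,\dots,w_D)$ is independent of the rest, and $\operatorname{Cov}(w_i,m\mid W)=1$. The edges at $c$ are covered by (1) with $k=a=1$ and $b=-1/3$, since that identity does not use the variance of $\epsilon_j$. Next, at $\delta_2=0$ we have $\operatorname{Cov}(x,m\mid W)=\delta_1\operatorname{Var}(x\mid W)$. At $\delta_1=0$ we have $\operatorname{Cov}(m,y\mid W)=\delta_2\operatorname{Var}(m\mid W)$.

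For claim 2, note that $y$ equals $-x/3+c$ plus a term independent of $(c,x,z_1,\dots,z_K)$. Hence $\operatorname{Cov}(x,y\mid z_j)=-\frac13\cdot\frac32+\frac12=0$. If $W$ contains no $z_j$ and $\delta_1=\delta_2=0$, the conditional covariance is $-1/3$ when $c\in W$ and $1/3$ otherwise.

For claim 3, if $m\notin W$, then $\operatorname{Cov}(w_i,y\mid W)=\delta_2$. If $m\in W$ and $x\notin W$, put $W'=W\setminus\{m\}$ and $v=\operatorname{Var}(c\mid W')$. Then

$$\operatorname{Cov}(w_i,y\mid W)=\operatorname{Cov}(w_i,bx+c\mid W)=-\frac{\delta_1\,(b(1+v)+v)}{\operatorname{Var}(m\mid W')}.$$

This is not identically zero, since $b$ varies with $\delta_1\delta_2$ and $v$ does not. If $\{x,m\}\subseteq W$, then $W$ d-separates $w_i$ from $y$ in $\mathcal G_A$.

The pairs outside $\mathcal S_B$ are separated as follows: those containing some $w_i$ by $\emptyset$, the remaining ones containing some $z_j$ by $\{c\}$, and $\{c,m\}$ by $\{x\}$. By claim 1, these sets are always available. The $2K$ pairs $\{x,z_j\}$ and $\{y,z_j\}$ have marginal covariances $1$ and $2/3$, so they are not separated by $\emptyset$.

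Call this independence relation the *ideal table*. Take $n$ large and apply (G1), then apply (G2) within $\mathcal G_A$ or within $\mathcal G_B$. We obtain Gaussian instances A and B whose tables are ideal with probability arbitrarily close to one, and whose sample laws are arbitrarily close to each other. Since $K$ and $D$ are fixed first, it suffices to analyze the ideal table.

**Step 3: PC.** Let $L$ be the event that $\{x,y\}$ is visited after all $2K$ pairs $\{x,z_j\}$ and $\{y,z_j\}$. All pairs outside $\mathcal S_B$ are gone after the size-one sweep. By claim 2, $\{x,y\}$ is deleted in that sweep if $L$ fails, and is never deleted if $L$ holds.

Since $x$ is no longer adjacent to $w_i$, claim 3 shows that $\{w_i,y\}$ is deleted exactly when $\{x,y\}$ survives. Therefore

$$\text{PC returns }\mathcal S_A\text{ on }L,\quad\text{and }\mathcal S_B\setminus\{\{x,y\}\}\text{ otherwise.}\tag{2}$$

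Without guidance, $\mathbb P(L)=1/(2K+1)$. With a perfect expert, $\mathbb P(L)=1$. With accuracy $p$, we have $\mathbb P(L)=\mathbb ER_{1-p,p}(U)$, where $U$ is the minimum of $2K$ uniform variables. The curve is linear on $[0,1-p]$ and $\mathbb P(U>1-p)=p^{2K}$, so $(2K+1)\mathbb P(L)\to p/(1-p)$ as $K\to\infty$.

On instance B, the expected Hamming error is $1+(D-1)\mathbb P(L)$. Taking $K=D$ proves (a). Taking $K$ large and then $D$ large proves (b). In the same limit, the two outputs in (2) have F1 scores tending to $2/3$ and $1$, which proves (c).

**Step 4: gPC.** On instance B, each false pair is deleted when visited, and $\{x,y\}$ survives exactly on $L$. With a perfect expert it survives, so all $D$ edges $\{w_i,y\}$ are deleted.

Without guidance, $\{w_i,y\}$ survives if $L$ fails and it is visited after both $\{x,y\}$ and $\{x,w_i\}$. This has probability

$$\frac13-\frac1{(2K+1)(2K+3)}.$$

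The expected error is thus at most $1+(2/3+o(1))D$ as $K\to\infty$. Taking $K$ and $D$ large proves (d). ∎

### A.7 Proof of Theorem 5.1

The tie-breakers of any matching sum to less than one. So $\sigma$ is almost surely unique and also minimizes the integer part of the cost.

**Part (a).** The output is one of the runs. Apply a union bound.

**Part (b).** Condition on the runs. At $p=1/2$ the rows of the cost matrix are independent and identically distributed, so $\mathbb P(\sigma(i)=j)$ does not depend on $i$. These probabilities sum to one over $i$. Hence $\sigma(1)$ is uniform.

**Part (c).** Fix everything except $g_1$, and suppose $\mathcal S_{\sigma(1)}=\mathcal S^*$. Correcting one answer lowers the cost of $\sigma$ by one and lowers no matching's cost by more. So $\sigma$ remains optimal. Recovery is therefore increasing in the set of correct answers, and the coupling in App. A.5 applies.

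**Part (d).** Fix a best run $\mathcal S'$, and put $X(g)=|g\triangle\mathcal S_j|-|g\triangle\mathcal S'|$. For each $i$, $X(g_i)$ is a sum of $\Delta=|\mathcal S_j\triangle\mathcal S'|\le H_j+H_*$ independent signs. Its mean is $\mu=(2p-1)(H_j-H_*)$ for $i=1$ and zero for each decoy.

If $\sigma(1)=j$, the best run is matched to some decoy $g_i$. Swapping the two assignments cannot lower the cost, so $X(g_1)-X(g_i)\le0$. By Hoeffding's inequality for $2\Delta$ independent signs, this has probability at most $\exp(-\mu^2/(4\Delta))$ for each $i$. A union bound over the decoys gives the first claim.

If $G=H_j-H_*>\Lambda+\sqrt{2\Lambda H_*}$, then $G^2\ge\Lambda(G+2H_*)$. Run $j$ is then returned with probability at most $\eta/N$. Summing over $j$ gives the second claim. ∎

### A.8 Proof of Theorem 5.2

Use the instances of App. A.6, and first consider the ideal table. Choose $K$ so that $\mathbb P(L)<\varepsilon/3$ at accuracy $p$. By (2), PC-Guess then recovers $\mathcal S_A$ with probability below $\varepsilon/3$.

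Choose $N$ so that both outputs in (2) appear among $N$ unguided runs with probability above $1-\varepsilon/3$. This choice does not depend on $D$. The two outputs have errors $0$ and $D+1$ on A, and errors $D$ and $1$ on B. When both appear, Theorem 5.1(d) shows that the worse one is returned with probability at most

$$N^2\exp\left(-\left(p-\tfrac12\right)^2\frac{(D-1)^2}{D+1}\right),$$

which is below $\varepsilon/3$ for large $D$.

Finally, choose $n$ and the perturbations so that both tables are ideal with probability above $1-\varepsilon/3$, and the sample laws are within $\varepsilon$ in total variation. This proves (a) and (b).

No graph is at distance less than $D/2$ from both $\mathcal S_A$ and $\mathcal S_B$. So, for an algorithm that sees only the data, the probabilities of making fewer than $D/2$ errors on A and on B sum to at most $1+\varepsilon$. This proves (c). ∎
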